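\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{A 51-Addition, Rank-23 Step for Chains of\\ General $3\times3$ Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The product of $N\ge3$ matrices of size $3\times3$ over any associative ring can be computed with $23(N-1)$ multiplications and $51(N-1)+5$ additions. The inputs and the final product are in ordinary coordinates, and every addition is counted. Repeating the best known rank-23 scheme takes $55(N-1)$ additions. The cost per product in a long chain thus drops from 55 to 51, a count previously reached only when changes of basis are free. The scheme stores the running product as ten linear forms and uses only coefficients from $\{-1,0,1\}$. The improvement is amortized: the record of 55 additions for a single product of two matrices is not lowered.
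\end{abstract}

\section{Introduction}

Fast matrix multiplication, beginning with Strassen's algorithm~\citep{strassen}, saves multiplications at the price of extra additions. Laderman showed that 23 multiplications suffice for two $3\times3$ matrices over a non-commutative ring~\citep{laderman}. That number has not been lowered, so the number of additions is a main point of comparison between schemes of this format.

Laderman's formulas contain 98 additions. M{\aa}rtensson and Stankovski Wagner reduced this to 62~\citep{beast}, Stapleton reached 60~\citep{stapleton60}, and the three together reached 59~\citep{mws59}. Perminov obtained 58~\citep{perminov58} and Sun 56~\citep{sun56}. The current record is 55, found independently by Sidebottom~\citep{sidebottom55} and by Karunaratne and Idamekorala~\citep{ki55}, in both cases from a decomposition of Perminov. When changes of basis are not charged, as in the model of Karstadt and Schwartz~\citep{ks}, Nielsen obtained 52~\citep{nielsen52}, and Stapleton and Perminov~\citep{sp51} and Sidebottom~\citep{sidebottom51} obtained 51. With its conversions included, the scheme of~\citep{sp51} costs 56. Sidebottom's searches of the Heule--Kauers--Seidl database~\citep{hks} found nothing below 55 in ordinary coordinates and nothing below 51 with free bases~\citep{sidebottom55,sidebottom51}.

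This work shows that 51 additions per product can be attained with nothing left uncharged, when the products form a chain.

\begin{theorem}\label{thm:main}
Let $R$ be an associative ring and let $N\ge3$. The nine entries of $A_N\cdots A_2A_1$ can be computed from the entries of $A_1,\dots,A_N\in R^{3\times3}$ with $23(N-1)$ multiplications and
\[
51(N-1)+5
\]
additions and subtractions. No other arithmetic operation is used.
\end{theorem}

This is less than $55(N-1)$ for every $N\ge3$. Three matrices take 107 additions instead of 110, and each further matrix saves four more. For $N=2$ no improvement on 55 is obtained.

Keeping the intermediate results of a chain in a different representation is an idea of Bodrato, who applied it to $2\times2$ matrices~\citep{bodrato}. Representations with more coordinates than matrix entries were used by Beniamini and Schwartz to speed up recursion~\citep{bs}. The 23 products below are a small modification of those in~\citep{ki55}, and no novelty is claimed for the decomposition itself. The contribution is a ten-entry representation that the scheme both reads and writes, while its other operand stays in ordinary coordinates.

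\section{Methodology}

\subsection{Schemes and Their Cost}

A rank-23 scheme for $C=AB$ forms products
\[
m_t=\ell_t(A)\cdot \rho_t(B),\qquad t=1,\dots,23,
\]
where the left factors $\ell_t$ and the right factors $\rho_t$ are integer linear forms in the entries. Every $c_{ij}$ is an integer linear combination of the $m_t$. The form in $A$ always stands on the left, so the entries need not commute and may themselves be matrices.

Each operation $x+y$ or $x-y$ counts as one addition, and copies are free. The programs below contain no separate negations and no multiplications by constants.

\subsection{Two Flips}

Let $p_1,\dots,p_{23}$ be the products listed in~\citep[Section~5.1]{ki55}. Two pairs of them with a common left factor are
\begin{align*}
p_3&=a_{11}(b_{13}+b_{33}), & p_5&=a_{11}(b_{11}+b_{12}+b_{31}+b_{32}),\\
p_{11}&=a_{33}b_{32}, & p_8&=a_{33}b_{31}.
\end{align*}
The sum of such a pair is again a single product. We take $m_5=p_5+p_3$, $m_8=p_8+p_{11}$, and $m_t=p_t$ for all other $t$. These two replacements are flips in the sense of Kauers and Moosbauer~\citep{flip}. They do not change the left factors, so the 13-addition program of~\citep{ki55} for that side is reused, with a different choice of its one auxiliary value. The proofs below do not depend on this derivation.

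\subsection{A Ten-Entry Representation}\label{subsec:rep}

A matrix $B$ is represented by $s(B)=(s_1,\dots,s_{10})$, where
\begin{equation}\label{eq:s}
\begin{aligned}
s_1&=b_{12}, & s_6&=b_{32},\\
s_2&=b_{11}+b_{13}, & s_7&=b_{31}+b_{32},\\
s_3&=b_{31}+b_{32}+b_{33},\qquad & s_8&=b_{13}+b_{33},\\
s_4&=s_1+s_2+s_3, & s_9&=b_{11}-b_{21},\\
s_5&=b_{22}, & s_{10}&=b_{11}+b_{13}-b_{21}-b_{23}.
\end{aligned}
\end{equation}
The nine forms other than $s_4$ are a basis over $\mathbb Z$. Indeed, they include $b_{12},b_{22},b_{32}$, and they determine $b_{31},b_{33},b_{13},b_{11},b_{21},b_{23}$ in this order without division.

All ten forms are right factors of the scheme. The same ten forms, evaluated at $AB$, are also cheap to assemble from the products. The output of one multiplication can therefore be passed directly to the next.

The redundant entry saves one further addition. The first three entries of $s(AB)$ arise as consecutive differences $x_1-x_2$, $x_2-x_3$, $x_3-x_4$ of four available values. Their sum is $x_1-x_4$, which costs one addition instead of two.

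\section{Chain Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:chain} multiplies the running product on the left by one matrix at a time. At most ten ring elements are kept between steps. The programs for its three phases are given in Section~\ref{sec:scheme}.

\begin{algorithm}[H]
\caption{Product of a chain of $3\times3$ matrices}
\label{alg:chain}
\KwIn{the entries of $A_1,\dots,A_N$, where $N\ge3$.}
\KwOut{the entries of $A_N\cdots A_1$.}
\BlankLine
$s\leftarrow \mathit{first}(A_2,A_1)$\;
\For{$k=3,\dots,N-1$}{
    $s\leftarrow \mathit{step}(A_k,s)$\;
}
\Return $\mathit{last}(A_N,s)$\;
\end{algorithm}

\textbf{Phase 1 (first product):} the program $\mathit{first}$ computes $s(AB)$ from the entries of $A$ and $B$ with 55 additions.

\textbf{Phase 2 (inner products):} the program $\mathit{step}$ computes $s(AB)$ from the entries of $A$ and from $s(B)$ with 51 additions. It is run $N-3$ times.

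\textbf{Phase 3 (last product):} the program $\mathit{last}$ computes the entries of $AB$ from the entries of $A$ and from $s(B)$ with 53 additions. It does not read $s_4$, so the preceding call omits the one addition that produces this entry.

Each call uses 23 multiplications. The total number of additions is
\[
55+51(N-3)+53-1=51(N-1)+5.
\]
Theorem~\ref{thm:main} therefore follows from the operation counts in Section~\ref{sec:scheme} and from the correctness of the three programs, which is proved in Appendix~\ref{app:verification}.

\section{The 51-Addition Scheme}\label{sec:scheme}

\subsection{Inner Products}\label{subsec:step}

The program $\mathit{step}$ receives $A=(a_{ij})$ and $s(B)=(s_1,\dots,s_{10})$. It spends 13 additions on the left factors and 11 on the right factors, and then forms the 23 products.
\begin{align*}
u_1&=a_{13}-a_{23} & v_1&=s_{10}-s_8 & m_1&=u_3\times v_8 & m_{14}&=u_9\times s_2\\
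u_2&=a_{11}-u_1 & v_2&=s_9-v_1 & m_2&=u_{10}\times v_5 & m_{15}&=a_{21}\times s_1\\
u_3&=u_2+a_{12} & v_3&=s_7+v_2 & m_3&=a_{11}\times s_8 & m_{16}&=a_{31}\times s_1\\
u_4&=u_3-a_{23} & v_4&=v_3-s_3 & m_4&=a_{32}\times s_5 & m_{17}&=a_{31}\times v_7\\
u_5&=u_4-a_{33} & v_5&=s_{10}+v_4 & m_5&=a_{11}\times s_4 & m_{18}&=u_1\times v_{11}\\
u_6&=u_5-a_{12} & v_6&=s_2-v_5 & m_6&=u_6\times v_2 & m_{19}&=u_5\times v_3\\
u_7&=u_5+a_{32} & v_7&=v_5-s_9 & m_7&=u_7\times v_4 & m_{20}&=u_{13}\times s_9\\
u_8&=u_3-a_{22} & v_8&=v_3+v_6 & m_8&=a_{33}\times s_7 & m_{21}&=a_{12}\times v_9\\
u_9&=u_8-a_{21} & v_9&=v_8+s_5 & m_9&=u_{11}\times v_6 & m_{22}&=a_{22}\times s_5\\
u_{10}&=u_9-a_{31} & v_{10}&=v_1+v_8 & m_{10}&=u_2\times v_1 & m_{23}&=u_8\times s_{10}\\
u_{11}&=u_{10}-a_{32} & v_{11}&=v_{10}-s_6 & m_{11}&=a_{33}\times s_6\\
u_{12}&=u_2-a_{21} & & & m_{12}&=u_4\times s_3\\
u_{13}&=u_{12}-a_{31} & & & m_{13}&=a_{23}\times s_6
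\end{align*}
The output $(s'_1,\dots,s'_{10})=s(AB)$ is assembled as follows.
\begin{align*}
w_1&=m_4+m_{16} & s'_1&=w_7-w_6\\
w_2&=m_2+m_{17}-m_{14} & s'_2&=w_6-m_{12}\\
w_3&=m_7+m_{17} & s'_3&=m_{12}-w_8\\
w_4&=m_9+w_2-w_1 & s'_4&=w_7-w_8\\
w_5&=m_3+m_{10}+m_{18} & s'_5&=m_{13}+m_{15}+m_{22}\\
w_6&=m_1-m_{13}+w_5 & s'_6&=m_{11}+w_1\\
w_7&=m_5+m_{21} & s'_7&=m_8-w_4\\
w_8&=m_{19}+w_4-w_3 & s'_8&=m_3+w_3-m_6\\
& & s'_9&=m_{18}+m_{20}-w_2\\
& & s'_{10}&=m_{14}+w_5-m_{23}
\end{align*}
The left column contains 13 additions and the right column 14. The whole program has $13+11+27=51$ additions.

\subsection{First Product}\label{subsec:first}

The program $\mathit{first}$ differs only in how it obtains the right factors. Six of them are entries of $B$:
\[
s_1=b_{12},\quad s_5=b_{22},\quad s_6=b_{32},\quad v_4=b_{23},\quad v_6=b_{21},\quad v_7=b_{13}.
\]
The value $v_{10}$ is not a factor of any product and is skipped. The rest take 15 additions, read column by column:
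\begin{align*}
s_2&=b_{11}+b_{13} & s_9&=b_{11}-b_{21} & v_3&=s_7+v_2\\
s_7&=b_{31}+b_{32} & v_5&=s_2-b_{21} & v_8&=v_3+b_{21}\\
s_3&=s_7+b_{33} & s_{10}&=v_5-b_{23} & v_9&=v_8+b_{22}\\
s_4&=b_{12}+s_2+s_3 & v_1&=s_{10}-s_8 & v_{11}&=b_{11}+b_{31}\\
s_8&=b_{13}+b_{33} & v_2&=b_{23}+b_{33}
\end{align*}
The total is $13+15+27=55$.

\subsection{Last Product}\label{subsec:last}

The program $\mathit{last}$ computes the $u_i$, the $v_i$ and the products as in Section~\ref{subsec:step}, except that $m_5$ is replaced by
\[
m_5^*=a_{11}\times(v_{10}+s_1).
\]
This undoes the first flip. It costs one addition and removes the only use of $s_4$. Ten additions, read column by column, then give
\begin{align*}
z_1&=m_{19}-m_6 & z_4&=m_{17}+z_3 & z_7&=m_1+m_{10}-m_{13}\\
z_2&=m_8+z_1 & z_5&=m_2+z_4 & z_8&=m_{18}+z_7\\
z_3&=m_{12}-z_2 & z_6&=m_{12}+m_{14}-z_5
\end{align*}
and 18 more give the result:
\begin{equation}\label{eq:out}
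\widehat C=
\begin{bmatrix}
z_8-z_2 & m_5^*+m_{21}-z_8 & m_3-z_3\\
z_7-z_6-m_{20} & m_{13}+m_{15}+m_{22} & m_{20}+m_{23}-m_{10}-z_5\\
z_6-z_1-m_9-m_{11} & m_4+m_{11}+m_{16} & m_7-m_6+z_4
\end{bmatrix}.
\end{equation}
The total is $13+12+28=53$.

\section{Discussion}

Table~\ref{tab:counts} compares Theorem~\ref{thm:main} with repeated use of published programs. With multiplications included, each additional matrix costs 74 ring operations, against 78 for the 55-addition scheme and 81 for the 58-addition scheme. The standard algorithm uses 27 multiplications and 18 additions, so all these schemes are intended for rings in which multiplication is much more expensive than addition, such as rings of large matrix blocks. No running times were measured.

\begin{table}[ht]
\centering
\caption{Additions for a product of $N$ matrices with $23(N-1)$ multiplications. Inputs and output are in ordinary coordinates.}
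\label{tab:counts}
\begin{tabular}{lcccc}
\toprule
Scheme & $N=3$ & $N=4$ & $N=10$ & General $N\ge3$\\
\midrule
Perminov~\citep{perminov58} & 116 & 174 & 522 & $58(N-1)$\\
Sun~\citep{sun56}; Stapleton and Perminov~\citep{sp51} & 112 & 168 & 504 & $56(N-1)$\\
Sidebottom~\citep{sidebottom55}; Karunaratne and Idamekorala~\citep{ki55} & 110 & 165 & 495 & $55(N-1)$\\
This work & \textbf{107} & \textbf{158} & \textbf{464} & $51(N-1)+5$\\
\bottomrule
\end{tabular}
\end{table}

The saving relies on only the final product being needed in ordinary coordinates. The partial products are available only in the representation~\eqref{eq:s}.

One may ask whether another representation, perhaps with more entries, would make the inner step cheaper. For these 23 products it would not. The scheme has twenty distinct right factors,
\[
\mathcal F=\{s_1,\dots,s_{10},\,v_1,\dots,v_9,\,v_{11}\}.
\]
Let $J$ be the $20\times23$ integer matrix, defined by the formulas of Section~\ref{subsec:step}, that takes the products of one step to the right factors of the next. Those formulas evaluate $J$ with $27+11=38$ additions.

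\begin{proposition}\label{prop:optimal}
Consider straight-line programs of additions and subtractions, with free negation. Computing the left factors of Section~\ref{subsec:step} from the entries of $A$ requires 13 additions. Evaluating the linear map $J$ requires 38 additions.
\end{proposition}

The proof is in Appendix~\ref{app:optimal}. The first statement was already shown by exhaustive search in~\citep{ki55}. The proposition concerns these two fixed linear maps and gives no lower bound for other rank-23 schemes.

\section{Conclusion}

Over any associative ring, a chain of $N\ge3$ matrices of size $3\times3$ can be multiplied with 23 multiplications and 51 additions per product, plus five additions in total. The best known count with free changes of basis is thus attained, amortized over the chain, with all linear work included.

It remains open whether a single product can be computed with 23 multiplications and 54 additions. It is also open whether another decomposition gives 50 additions per product in a chain. A search for one should optimize the output map of one step together with the input map of the next, since that is where the present saving arises.

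\appendix
\section{Verification}\label{app:verification}

Let $C=AB$. Every calculation below keeps the entries of $A$ to the left of those of $B$, so it holds in any associative ring.

Substituting~\eqref{eq:s} into the definitions of Section~\ref{subsec:step} gives
\begin{align*}
v_1&=b_{11}-b_{21}-b_{23}-b_{33}, & v_5&=b_{11}+b_{13}-b_{21}, & v_9&=b_{21}+b_{22}+b_{23}+s_3,\\
v_2&=b_{23}+b_{33}, & v_6&=b_{21}, & v_{10}&=b_{11}+b_{31}+b_{32},\\
v_3&=b_{23}+s_3, & v_7&=b_{13}, & v_{11}&=b_{11}+b_{31}.\\
v_4&=b_{23}, & v_8&=b_{21}+b_{23}+s_3,
\end{align*}
Section~\ref{subsec:first} computes the same right factors, so the next lemma covers both $\mathit{first}$ and $\mathit{step}$.

\begin{lemma}\label{lem:step}
$(s'_1,\dots,s'_{10})=s(C)$.
\end{lemma}

\begin{proof}
Besides the definitions of the $u_i$, we use their consequences
\begin{gather*}
u_1+u_2=a_{11},\qquad u_1+u_3=a_{11}+a_{12}=u_4+a_{13},\qquad u_6=a_{11}-a_{13}-a_{33},\\
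u_7-u_6=a_{12}+a_{32},\qquad u_{13}=u_2-a_{21}-a_{31},\qquad u_8-u_2=u_{10}-u_{13}=a_{12}-a_{22}.
\end{gather*}

\emph{Entries 5 to 9.} The first four intermediate sums are
\begin{align*}
w_1&=a_{31}b_{12}+a_{32}b_{22},\\
w_2&=u_{10}(b_{11}+b_{13}-b_{21})+a_{31}b_{13}-u_9(b_{11}+b_{13})=-a_{31}b_{11}-u_{10}b_{21},\\
w_3&=u_7b_{23}+a_{31}b_{13},\\
w_4&=u_{11}b_{21}+w_2-w_1=-a_{31}(b_{11}+b_{12})-a_{32}(b_{21}+b_{22}).
\end{align*}
Hence
\begin{align*}
s'_5&=a_{23}b_{32}+a_{21}b_{12}+a_{22}b_{22}=c_{22},\\
s'_6&=a_{33}b_{32}+w_1=c_{32},\\
s'_7&=a_{33}(b_{31}+b_{32})-w_4=c_{31}+c_{32},\\
s'_8&=(a_{11}+a_{31})b_{13}+(u_7-u_6)b_{23}+(a_{11}-u_6)b_{33}=c_{13}+c_{33},\\
s'_9&=(u_1+u_{13}+a_{31})b_{11}+(u_{10}-u_{13})b_{21}+u_1b_{31}=c_{11}-c_{21}.
\end{align*}

\emph{Entry 10.} Put $y_j=b_{j1}+b_{j3}$. Then
\[
w_5=a_{11}(b_{13}+b_{33})+u_2(b_{11}-y_2-b_{33})+u_1(b_{11}+b_{31})=a_{11}y_1-u_2y_2+u_1y_3,
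\]
and so
\begin{align*}
s'_{10}&=u_9y_1+w_5-u_8(y_1-y_2)\\
&=(a_{11}-a_{21})y_1+(a_{12}-a_{22})y_2+(a_{13}-a_{23})y_3
=c_{11}+c_{13}-c_{21}-c_{23}.
\end{align*}

\emph{Entries 1 to 4.} Put $r_j=b_{j1}+b_{j2}+b_{j3}$, so that $s_3=r_3$, $s_4=r_1+r_3$ and $m_{12}=u_4r_3$. Then
\begin{align*}
w_6&=u_3(y_2+y_3+b_{32})-a_{23}b_{32}+w_5\\
&=a_{11}y_1+a_{12}y_2+(a_{13}+u_4)y_3+u_4b_{32}=m_{12}+(c_{11}+c_{13}),\\[2pt]
w_7&=a_{11}(r_1+r_3)+a_{12}(r_2+r_3)\\
&=a_{11}r_1+a_{12}r_2+(a_{13}+u_4)r_3=m_{12}+(c_{11}+c_{12}+c_{13}),\\[2pt]
w_8&=u_5(b_{23}+r_3)+w_4-u_7b_{23}-a_{31}b_{13}\\
&=(u_4-a_{33})r_3-a_{31}r_1-a_{32}r_2=m_{12}-(c_{31}+c_{32}+c_{33}).
\end{align*}
Taking differences gives $s'_1=c_{12}$, $s'_2=c_{11}+c_{13}$, $s'_3=c_{31}+c_{32}+c_{33}$ and $s'_4=s'_1+s'_2+s'_3$.
\end{proof}

\begin{lemma}\label{lem:last}
The matrix $\widehat C=(\hat c_{ij})$ in~\eqref{eq:out} equals $C$.
\end{lemma}

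\begin{proof}
Let $m_5$, $w_i$ and $s'_i$ have the values defined in Section~\ref{subsec:step}; the program $\mathit{last}$ does not compute them. Since $v_{10}+s_1=s_4-s_8$, we have $m_5^*=m_5-m_3$. The definitions of the $z_i$ give
\[
z_2+z_3=m_{12},\qquad z_5+z_6=m_{12}+m_{14},\qquad z_6=z_2-w_2,\qquad z_8=w_6-m_3.
\]
It is immediate that $\hat c_{22}=s'_5$ and $\hat c_{32}=s'_6$. Moreover,
\begin{align*}
\hat c_{12}&=w_7-w_6=s'_1,\\
\hat c_{31}&=m_8-w_2-m_9-m_{11}=s'_7-s'_6,\\
\hat c_{33}&=w_3+m_{12}-m_8-m_{19}=s'_3-s'_7,\\
\hat c_{13}+\hat c_{33}&=m_3+w_3-m_6=s'_8,\\
\hat c_{11}+\hat c_{13}&=w_6-m_{12}=s'_2,\\
\hat c_{11}-\hat c_{21}&=m_{18}+m_{20}-w_2=s'_9,\\
\hat c_{21}+\hat c_{23}&=m_1-m_{13}+m_{23}-m_{12}-m_{14}=s'_2-s'_{10}.
\end{align*}
These nine equations determine the entries of $\widehat C$ one after another. By Lemma~\ref{lem:step}, the entries of $C$ satisfy the same equations.
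\end{proof}

By Lemma~\ref{lem:step} and induction, Algorithm~\ref{alg:chain} holds $s(A_k\cdots A_1)$ after reading $A_k$, for $2\le k\le N-1$, apart from the unused entry $s_4$ when $k=N-1$. By Lemma~\ref{lem:last} it returns $A_N\cdots A_1$. Together with the count in Section~\ref{sec:algorithm}, this proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:optimal}}\label{app:optimal}

Reducing a program modulo 2 does not lengthen it, so we work over $\mathbb F_2$. A \emph{node} of a program is an input or the result of an addition. For a matrix $X$, let $L(X)$ be the least number of additions that evaluate $x\mapsto Xx$. The transposition principle~\citep[Chapter~13]{bcs} states that
\begin{equation}\label{eq:transpose}
L(X^{\mathsf T})=L(X)+p-q
\end{equation}
for every $p\times q$ matrix $X$ with no zero row and no zero column.

\begin{lemma}\label{lem:basis}
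If $X$ has rank $r$ and $d$ distinct non-zero rows, then some matrix $Y$ with $r$ rows has the same row space as $X$ and satisfies $L(Y)\le L(X)-(d-r)$.
\end{lemma}

\begin{proof}
In a shortest program for $X$, mark every node whose value lies in the row space $S$ of $X$. At least $d$ nodes are marked, and their values span $S$. Wherever a marked node is used as an operand, use zero instead. By induction, the value of each node changes by a combination of the old values of earlier marked nodes. The new values of the marked nodes are thus a unitriangular transform of the old ones, and they still span $S$.

Choose $r$ marked nodes whose new values form a basis, including all marked inputs. The other marked nodes, at least $d-r$ in number, are additions on which nothing now depends. Delete them. An addition with a zero operand is a copy, so what remains is a program of the required length.
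\end{proof}

\begin{lemma}\label{lem:thirteen}
Computing all of $\mathcal F$ from any nine independent linear forms in $B$ takes at least 13 additions over $\mathbb F_2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:s} and the list in Appendix~\ref{app:verification}, the twenty forms are distinct and non-zero modulo 2. The two sums
\begin{align*}
s_1+s_4&=s_2+s_3=b_{11}+b_{13}+b_{31}+b_{32}+b_{33},\\
s_6+v_{11}&=v_1+v_8=b_{11}+b_{31}+b_{32}
\end{align*}
are different, and neither lies in $\mathcal F$. Let $\alpha(f)$ be the coefficient of $b_{12}$ in $f$, and let $\beta(f)$ be the sum of the coefficients of $b_{31}$ and $b_{32}$. Within $\mathcal F$, we have $\alpha=1$ only on $s_1,s_4$, and $\beta=1$ only on $s_6,v_{11}$.

Suppose that a shortest program has at most 12 additions. Its nodes are distinct and non-zero, and they consist of $\mathcal F$ and at most one other form $h$. Each addition gives a triple of distinct nodes with sum zero. Each of $s_1,s_4,s_6,v_{11}$ belongs to such a triple. Otherwise it would be an unused input, independent of all other nodes, contrary to the displayed relations.

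If $h$ is absent or $\alpha(h)=0$, a triple containing $s_1$ must contain $s_4$, which forces $h=s_1+s_4$. Then $\beta(h)=0$, and a triple containing $s_6$ forces $h=s_6+v_{11}$, a contradiction. So $h$ exists and $\alpha(h)=1$. The symmetric argument gives $\beta(h)=1$.

Now $s_1+s_4$ is not a node, so a triple containing $s_1$ or $s_4$ contains $h$. Thus $h+s_1$ and $h+s_4$ are distinct members of $\mathcal F$ with $\beta=1$. They must be $s_6$ and $v_{11}$, which gives $s_1+s_4=s_6+v_{11}$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
The twelve left factors $u_1,\dots,u_{11},u_{13}$ are distinct modulo 2, and none is an entry of $A$. A program with 12 additions would have only these forms and the entries as nodes. Exactly one operand of $u_{13}$ would contain $a_{31}$, and so would be $a_{31}$, $u_{10}$ or $u_{11}$. The other operand would then be
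\[
a_{11}+a_{13}+a_{21}+a_{23},\qquad a_{12}+a_{22}\qquad\text{or}\qquad a_{12}+a_{22}+a_{32}.
\]
None of these is a node, so 13 additions are needed.

Write $J=VW$. Here the $9\times23$ matrix $W$ takes the products to the entries $s'_i$ with $i\ne4$, and the $20\times9$ matrix $V$ expresses $\mathcal F$ in the basis $(s_i)_{i\ne4}$. The following table lists the indices $i\neq4$ for which a product occurs in $s'_i$ with odd coefficient.
\begin{center}
\begin{tabular}{ll@{\qquad}ll@{\qquad}ll@{\qquad}ll}
\toprule
$m_1$ & 1,2 & $m_6$ & 8 & $m_{11}$ & 6 & $m_{17}$ & 7,8,9\\
$m_2$ & 3,7,9 & $m_7$ & 3,8 & $m_{12}$ & 2,3 & $m_{18}$ & 1,2,9,10\\
$m_3$ & 1,2,8,10 & $m_8$ & 7 & $m_{13}$ & 1,2,5 & $m_{19}$ & 3\\
$m_4,m_{16}$ & 3,6,7 & $m_9$ & 3,7 & $m_{14}$ & 3,7,9,10 & $m_{20}$ & 9\\
$m_5,m_{21}$ & 1 & $m_{10}$ & 1,2,10 & $m_{15},m_{22}$ & 5 & $m_{23}$ & 10\\
\bottomrule
\end{tabular}
\end{center}
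Thus $W$ has rank 9, no zero column, and twenty distinct columns. The matrix $V$ has rank 9 and no zero row. It follows that $J$ has no zero row or column, and that $J^{\mathsf T}$ has twenty distinct rows and the same row space as $V^{\mathsf T}$.

By Lemma~\ref{lem:basis}, there is an invertible $G$ such that $Y=GV^{\mathsf T}$ satisfies $L(Y)\le L(J^{\mathsf T})-11$. Evaluating $Y^{\mathsf T}=VG^{\mathsf T}$ means computing $\mathcal F$ from nine independent forms, so $L(Y^{\mathsf T})\ge13$ by Lemma~\ref{lem:thirteen}. Two applications of~\eqref{eq:transpose} give
\[
L(J)=L(J^{\mathsf T})+3\ge L(Y)+14=L(Y^{\mathsf T})+25\ge38.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{strassen}
V.~Strassen. Gaussian elimination is not optimal. \emph{Numerische Mathematik}, 13:354--356, 1969.

\bibitem{laderman}
J.~D. Laderman. A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications. \emph{Bulletin of the American Mathematical Society}, 82(1):126--128, 1976.

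\bibitem{beast}
E.~M{\aa}rtensson and P.~Stankovski Wagner. The number of the beast: Reducing additions in fast matrix multiplication algorithms for dimensions up to 666. In \emph{Proceedings of ACDA}, pages 47--60, 2025.

\bibitem{stapleton60}
J.~Stapleton. A 60-addition, rank-23 scheme for exact $3\times3$ matrix multiplication. arXiv:2508.03857.

\bibitem{mws59}
E.~M{\aa}rtensson, P.~Stankovski Wagner, and J.~Stapleton. A rank 23 algorithm for multiplying $3\times3$ matrices with an arithmetic complexity of 59. arXiv:2601.05272.

\bibitem{perminov58}
A.~I. Perminov. A 58-addition, rank-23 scheme for general $3\times3$ matrix multiplication. arXiv:2512.21980.

\bibitem{sun56}
Y.~Sun. An exact 56-addition, rank-23 scheme for general $3\times3$ matrix multiplication. arXiv:2604.27645.

\bibitem{sidebottom55}
G.~Sidebottom. A 55-addition rank-23 scheme for $3\times3$ matrix multiplication via exact two-sided minimization. arXiv:2610.27451.

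\bibitem{ki55}
S.~Karunaratne and A.~Idamekorala. 55 additions suffice for $3\times3$ matrix multiplication at rank 23. arXiv:2607.28676.

\bibitem{ks}
E.~Karstadt and O.~Schwartz. Matrix multiplication, a little faster. \emph{Journal of the ACM}, 67(1), 2020.

\bibitem{nielsen52}
H.~Nielsen. A 52-addition, rank-23 scheme for exact $3\times3$ matrix multiplication. arXiv:2609.06588.

\bibitem{sp51}
J.~Stapleton and A.~Perminov. A 51-addition alternative-basis kernel for rank-23 $3\times3$ matrix multiplication. arXiv:2609.32388.

\bibitem{sidebottom51}
G.~Sidebottom. 51 additions per recursive step for rank-23 $3\times3$ matrix multiplication, machine-checked over arbitrary rings. arXiv:2611.12907.

\bibitem{hks}
M.~J.~H. Heule, M.~Kauers, and M.~Seidl. New ways to multiply $3\times3$-matrices. \emph{Journal of Symbolic Computation}, 104:899--916, 2021.

\bibitem{bodrato}
M.~Bodrato. A Strassen-like matrix multiplication suited for squaring and higher power computation. In \emph{Proceedings of ISSAC}, 2010.

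\bibitem{bs}
G.~Beniamini and O.~Schwartz. Faster matrix multiplication via sparse decomposition. In \emph{Proceedings of SPAA}, 2019.

\bibitem{flip}
M.~Kauers and J.~Moosbauer. Flip graphs for matrix multiplication. In \emph{Proceedings of ISSAC}, 2023.

\bibitem{bcs}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\end{thebibliography}

\end{document}
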